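# Delay and the Survival of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huberman and Glance concluded that long delays in information rule out sustained cooperation among opportunistic agents. We prove that very long delays sustain it, in the sense of time averages. Take a large group with small or zero uncertainty, whose threshold for cooperating is positive and below 8/9 of its peak expectation. Once the delay is long enough, a single burst keeps average cooperation above a positive level, with high probability, for a time exponential in the delay. The level we obtain is exponentially small in the group size, but independent of the delay and the uncertainty. If the threshold is also at least 7/10, the same group with timely information defects almost always as the uncertainty vanishes. The proof rests on a survival criterion for one-dimensional random systems that requires no monotonicity.

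## 1. Introduction

People who decide whether to support a common cause usually know only what others were doing some time ago. This matters most for opportunists, who contribute when participation is moderate and withdraw when it is low or high. Old reports can lead them to overshoot together and then to quit together.

Huberman and Glance [1] modelled such groups, building on their earlier work [2]. They found that delay destabilizes the cooperative equilibrium, and their simulations showed oscillations and irregular bursts. They concluded that lasting cooperation requires timely information. A simple calculation supports this view. Without uncertainty, any steady level of participation is followed one delay later by unanimous cooperation or unanimous defection, and both of these are followed by defection.

We show that this calculation gives the wrong long-run answer. A group cannot move between the extremes without passing through moderate levels, and each passage is reported one delay later and starts a new burst. For large groups whose threshold is below 8/9, and for sufficiently long delays, these bursts maintain a positive average level of cooperation for a time exponential in the delay. With a small uncertainty $\sigma$, the long-run level changes from almost zero to at least a fixed positive amount as the delay crosses the scale $\sigma^{-2}$.

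The difficulty is that more cooperation now can mean less later. A long cooperative stretch may vanish all at once, leaving only its two ends, so that survival depends on two chance events. We prove that such narrow escapes are too infrequent to matter. The argument applies to general one-dimensional systems. It shows, for example, that a cellular automaton whose blank stretches are always invaded from both ends survives rare random erasures.

These results concern the limit of long delay. The required delay is exponential in the group size, and the guaranteed level of cooperation is exponentially small in it. We make no claim about the groups of ten simulated in [1].

Section 2 reviews related work and defines the model, and Section 3 states the results. Section 4 proves the survival criterion. Section 5 applies it to opportunistic groups and compares timely with delayed information.

## 2. Opportunistic Groups

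Delay equations whose feedback is on only at intermediate levels go back to an der Heiden and Mackey [3]. The device of cutting a long delayed history into successive rows of a spatial system is due to Arecchi, Giacomelli, Lapucci and Meucci [4]. In ecology, collapse by overshooting is called essential extinction [5], and Vortkamp et al. [6] show that coupling two patches can prevent it.

The closest earlier result to our criterion is that of Bramson and Neuhauser [7]. They prove survival under small perturbations for a class of two-state, nearest-neighbour automata. Our criterion allows any state space and any finite range, and it allows the noise that interrupts activity to be weaker, by any fixed power, than the noise that stops its spread. Birkner et al. [8] prove survival for a non-monotone population by comparison with a monotone one. That route is closed here, because the only nondecreasing response lying below a noiseless opportunistic response is zero.

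We use several standard ideas: block comparison with oriented percolation [9], contour counting [10], the sorting of errors by scale [11], and comparison with pivotal events [12]. The new ingredient is the count of narrow escapes in Lemma 2. All proofs are given in full.

### *The model*

There are $n$ agents, and $f(t)$ is the fraction who cooperate. Each agent has an independent Poisson clock of rate one. When it rings at time $t$, the agent cooperates with probability $\rho(f(t-\tau))$ and otherwise defects. Here $\tau$ is the delay and $\rho:[0,1]\to[0,1]$ is a Borel function, the *response*. The initial history is a step function on $[-\tau,0]$. For $\tau=0$ the agent uses $f(t-)$. The mean-field equation is

$$\dot f(t)=-f(t)+\rho(f(t-\tau)).\tag{1}$$

The opportunistic response in Eqs. 9 and 14 of [1], with the mean perceived level equal to the true one, is

$$\rho_\sigma(x)=\Phi\!\left(\frac{4x(1-x)-E_{crit}}{\sigma}\right),\tag{2}$$

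where $\Phi$ is the standard normal distribution function. We write $\rho_0$ for the indicator of $4x(1-x)>E_{crit}$. In [1] the threshold $E_{crit}$ grows with group size and equals 1 at the critical size. We hold it fixed, which amounts to letting the agents' horizon grow linearly with $n$.

### *Admissible responses*

Only a few features of (2) matter. Fix $0<a_-<h<a_+<1$, $0\le h_0<h$ and $\theta\le1$, and put

$$e^{w_-}=\min\Big\{\frac{a_+}{h},\frac{1-a_-}{1-h}\Big\},\qquad e^{w_+}=\min\Big\{\frac{h}{a_-},\frac{1-h}{1-a_+}\Big\},\qquad w=w_-+w_+.\tag{3}$$

We assume

$$\theta(1-e^{-w})>h.\tag{4}$$

A response is *admissible* if $\rho\ge\theta$ on $[a_-,a_+]$ and $\rho(0),\rho(1)\le h_0$. Elsewhere it is arbitrary.

A solution of (1) that passes through $h$ lies in $[a_-,a_+]$ for a time $w_-$ before the passage and $w_+$ after it. Condition (4) says that the report of this episode lifts participation above $h$ again.

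Take $h=1/2$, $h_0=1/4$ and $a_-=1-a_+=a$. Then $e^w=(1-a)/a$, and (4) holds if $a<1/3$ and $\theta$ is close to 1. Since $4x(1-x)=8/9$ at $x=1/3$, for each $0<E_{crit}<8/9$ one choice of parameters makes $\rho_\sigma$ admissible for all small $\sigma\ge0$.

## 3. Delay and Survival

We say that a history *ends in a burst* if $\rho(f)\ge\theta$ on $[-w,0]$.

**Theorem 1.** *Fix parameters satisfying (4). There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $\gamma=e^{-Cn}$ and $\tau\ge\gamma^{-2}$. Let $\rho$ be admissible and let the history end in a burst.*

*(a) For each $t$ with $7\tau^2\le t\le e^{\gamma\tau}$,*

$$P\Big(\frac1t\int_0^t f(s)\,ds\ge\gamma\Big)\ge1-e^{-n/C}.$$

*(b) If $\rho(0)=0$, the lifetime $\zeta=\sup\{t:f(t)>0\}$ satisfies*

$$P\big(e^{\gamma\tau/2}\le\zeta\le e^{3n\tau}\big)\ge1-e^{-n/C}.$$

The theorem covers $\rho_0$ for $0<E_{crit}<8/9$, although $\rho_0\circ\rho_0$ vanishes identically. When $\sigma>0$, bursts arise spontaneously and the initial history no longer matters.

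**Theorem 2.** *Fix $0<E_{crit}<8/9$ and a sufficiently large $n$, and let $\rho=\rho_\sigma$. There are $c_1,c_2>0$, depending on $n$ and $E_{crit}$, such that the following hold almost surely for every small enough $\sigma>0$ and every history.*

*(a) If $\tau\ge c_2/\sigma^2$, then $\liminf_{t\to\infty} t^{-1}\int_0^tf\ge\gamma/4$, with $\gamma$ as in Theorem 1.*

*(b) If $1\le\tau\le c_1/\sigma^2$, then $\limsup_{t\to\infty} t^{-1}\int_0^tf\le e^{-c_1/\sigma^2}$.*

*(c) If $E_{crit}\ge7/10$, the bound in (b) also holds for $\tau=0$.*

### *A criterion for survival*

A *local system* has sites $z\in\mathbb Z$, rounds $m\ge0$, and states in any measurable space. It evolves by

$$X_{m}(z)=F\big(X_{m-1}|_{[z-r,z+r]},\ \omega_{m}|_{[z-r,z+r]}\big),\qquad m\ge1,\tag{5}$$

where the noise variables $\omega_m(z)$ are independent and identically distributed. A fixed measurable test applied to $X_m|_{[z-r,z+r]}$ declares the point $(m,z)$ *active* or *inactive*. We impose three conditions, the first two for every present configuration.

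- **(I)** An inactive site with an active nearest neighbour is active in the next round with probability at least $1-\varepsilon$.
- **(II)** Each site is inactive in the next round with probability at least $\varepsilon^A$.
- **(III)** The range satisfies $1\le r\le(\log(1/\varepsilon))^A$.

These conditions allow active sites to become inactive with certainty.

**Theorem 3.** *For every $A\ge1$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, there is an integer $T\le\varepsilon^{-A-2}$ with the following property. Suppose a local system satisfies (I)–(III) and initially has both active and inactive sites. Then for every $z$ and all large $m$, the rectangle $[m,m+5T]\times[z-2T,z+2T]$ contains an active point with probability at least $1-\varepsilon^{1/1000}$.*

**Corollary.** *Consider a one-dimensional cellular automaton of finite range that fixes the all-blank configuration. Suppose that, for some $k$, any $k$ consecutive blank cells adjacent to a nonblank cell contain a nonblank cell one step later. After each step, erase cells independently with probability $\varepsilon$. For small $\varepsilon$, every finite nonblank configuration survives forever with probability at least $1-\varepsilon^{1/1000}$.*

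*Proof.* Call $z$ active if one of the cells $z,\dots,z+k-1$ is nonblank. Then (I)–(III) hold with $A=k$. By Theorem 3 and Fatou's lemma, infinitely many rounds contain active points with the stated probability. The blank configuration is absorbing, so this implies survival. ∎

With $k=2$, this covers all 32 elementary rules with $000\mapsto0$, $001\mapsto1$ and $100\mapsto1$, including rules 30, 90 and 126.

## 4. Theory

Condition (II) interrupts active stretches only on the scale $\varepsilon^{-A}$. A block of that size can contain a great many failures of (I), so we cannot simply ask that a block contain none. We classify failures by the damage they do.

Throughout this section $\varepsilon$ is small in terms of $A$. Let $M$, $K$ and $L$ be the least powers of two with

$$M\ge(\log(1/\varepsilon))^{A+1},\qquad K\ge\varepsilon^{-1/8},\qquad L\ge\varepsilon^{-A-1},\tag{6}$$

and put $U=KL$ and $T=M^2U$. Then $M\ge5r$, $U\le2^M$ and $T\le\varepsilon^{-A-2}$. Every fixed power of $M$ is $\varepsilon^{-o(1)}$. The scales $\ell$ and $s$ below are powers of two.

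### *Collapses*

An *edge* is an active point with an inactive nearest neighbour in the same round. The *box* and *cone* of $e=(m,z)$ are

$$Q_\ell(e)=\{(m+j,y):1\le j\le\ell,\ |y-z|\le2M\ell\},$$

$$\mathcal C(e)=\{(m+j,y):j\ge1,\ |y-z|\le Mj\}.$$

An edge is a *collapse of size 1* if one of its inactive neighbours is still inactive in the next round. For $\ell\ge2$, an edge $e$ is a *collapse of size $\ell$* if $Q_\ell(e)$ has no active point. A collapse of one size is also a collapse of every smaller size.

An *$\ell$-square* is a set $[i\ell,(i+1)\ell)\times[j\ell,(j+1)\ell)$, with row $i\ge0$ and column $j$. It is *marked* if it contains a collapse of size $\ell$. All such collapses in one square lie in the same round, since a later one would be an active point in the box of an earlier one. A $K\ell$-square is *crowded* if it contains more than $M^3$ marked $\ell$-squares.

Let $\mathcal F_m$ be the past up to round $m$. An event is *local* to an $\ell$-square in row $i$ if it is determined by $\mathcal F_{i\ell}$ and by the noise in rounds $(i\ell,(i+2)\ell]$ at sites within $4M\ell$ of the square. By (5), being marked is a local event.

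A family of $\ell$-squares is *scattered* if its rows have the same parity and any two members of one row are at least $9M$ columns apart. Suppose each member carries a local event whose conditional probability, given the past at its first round, is at most $q$. Events in one row use disjoint noise and are decided by the time the next row of the family starts. Hence

$$P(\text{all the events occur})\le q^{\text{number of squares}}.\tag{7}$$

The $\ell$-squares split into $18M$ scattered families. A crowded square therefore contains $\lceil M^2/18\rceil$ scattered marked squares among its $K^2$ subsquares. If $\ell$-squares are marked with conditional probability at most $\sqrt\varepsilon$, it follows that

$$P(\text{a given }K\ell\text{-square is crowded})\le(K^2\sqrt\varepsilon)^{\lceil M^2/18\rceil}\le2^{-M^2/18}.\tag{8}$$

### *Paths*

A *rightward path* moves among active points. From $(m,z)$ it takes the first of these steps that applies.

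1. If $(m,z+1)$ is active, it moves there.
2. If $(m,z)$ is not a collapse, it moves to $(m+1,z+1)$, which is then active.
3. If $(m,z)$ is a collapse of largest size $\ell$, it *jumps* to some active point of $Q_{2\ell}(m,z)$.

Leftward paths are defined by reflection. We measure steps in the $\ell^1$ norm, so a jump of size $\ell$ has length at most $5M\ell$. From a point that is not a collapse of size $s$, the next step is defined and covers at most $s$ rounds and $2Ms$ sites.

The next lemma is deterministic and holds for any pattern of active points.

**Lemma 1.** *Let $s\le L$. Consider a finite rightward path with displacement $(\Delta m,\Delta z)$. Suppose that none of its points, except possibly the last, is a collapse of size $s$ or lies in a crowded $K\ell$-square with $\ell<s$. Then $\Delta z\ge\Delta m-\Lambda$, where*

$$\Lambda\le40M^4s+M^{-2}(\Delta m+|\Delta z|).\tag{9}$$

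*The reflected statement holds for leftward paths.*

*Proof.* Let $V$ be the total length of the path and $\Lambda$ the total length of its jumps. Only jumps can decrease $z-m$, so $\Delta z\ge\Delta m-\Lambda$. Every other step increases $m+z$ by its own length, so $V\le\Delta m+|\Delta z|+2\Lambda$.

Group the points of the path by arclength, in intervals of length $K\ell$. Each group meets at most four $K\ell$-squares, so the path meets at most $4(1+V/(K\ell))$ of them. Different jumps of size $\ell$ start in different rounds, and hence in different marked squares. There are thus at most $4M^3(1+V/(K\ell))$ such jumps. Summing over the at most $M$ scales below $s$ gives

$$\Lambda\le20M^4s+\frac{20M^5V}{K}\le20M^4s+\frac{V}{2M^2}.$$

Substituting the bound on $V$ gives (9). ∎

### *Narrow escapes*

An $\ell$-square may contain up to $\ell^2$ edges, each able to fail. Nevertheless, its chance of being marked stays small at all scales up to $L$.

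**Lemma 2.** *For $\ell\le L$, an $\ell$-square is marked with conditional probability at most $\sqrt\varepsilon$, given the past at its first round.*

*Proof.* We use induction on $\ell$. For $\ell=1$, condition (I) gives the bound $2\varepsilon$. Let $\ell\ge2$. By the Markov property we may take a square $\Sigma$ in row 0 and an arbitrary initial configuration.

*Step 1: comparison with narrow escapes.* For an edge $e=(m,z)$ in $\Sigma$, choose an inactive neighbour by a fixed rule, and let $e^+$ be that site in round $m+1$. Let $O_e$ be the event that every active point of $Q_\ell(e)$ lies in $\mathcal C(e)$. Call $e$ a *narrow escape* if $O_e$ occurs and $e^+$ is active.

Given $\mathcal F_m$, the activity of $e^+$ uses only $\omega_{m+1}$, at sites within $2r+1$ of $z$. The activity of $(m+j,y)$ uses $\omega_{m+1}$ only within $(j+1)r$ of $y$. These sets of sites are disjoint when $|y-z|>Mj$. So $O_e$ and the activity of $e^+$ are conditionally independent. By (I),

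$$P(e\text{ is a collapse of size }\ell\mid\mathcal F_m)\le\varepsilon P(O_e\mid\mathcal F_m)\le2\varepsilon P(e\text{ is a narrow escape}\mid\mathcal F_m).$$

If $\nu$ is the number of narrow escapes in $\Sigma$, then

$$P(\Sigma\text{ is marked})\le2\varepsilon\,\mathbb E\nu.\tag{10}$$

Consider the points of rounds $[0,\ell)$ within $M\ell$ sites of $\Sigma$. Let $\mathcal G$ be the event that none of them lies in a crowded $K\ell'$-square with $\ell'<\ell$. By induction and (8),

$$P(\mathcal G^c)\le3M^2\ell^2\,2^{-M^2/18}\le\ell^{-2}.$$

Since $\nu\le\ell^2$, the event $\mathcal G^c$ contributes at most 1 to $\mathbb E\nu$. We now bound $\nu$ deterministically on $\mathcal G$.

*Step 2: a smaller collapse separates two escapes.* Let $e=(m,z)$ and $e'=(m+t,z')$ be narrow escapes in $\Sigma$ with $t>0$. Then $e'$ is an active point of $Q_\ell(e)$, so $e'\in\mathcal C(e)$. We claim that if $M^5s\le t\le\ell/2$, then $\mathcal C(e)$ contains a collapse of size $s$ in a round of $(m,m+t]$.

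Suppose not. Run a rightward and a leftward path from $e^+$, each until it first passes round $m+t$. A step from a point of $\mathcal C(e)$ in a round at most $m+t$ lands at an active point of $Q_\ell(e)$, and hence again in $\mathcal C(e)$. Both paths therefore stay in the cone and are finite. They end in rounds of $(m+t,m+t+s]$, at sites $y_+$ and $y_-$.

Each path has $\Delta m\ge t$ and $\Delta m+|\Delta z|\le3Mt$. Lemma 1 gives $\Lambda\le43t/M\le t/2$, so $y_+-y_-\ge t$.

Both endpoints are within $3Mt\le2M\ell$ sites of $z'$. They are thus active points of $Q_\ell(e')$ and must lie in $\mathcal C(e')$. This forces $y_+-y_-\le2Ms<t$, a contradiction.

*Step 3: counting.* Call a round an *escape round* if it contains a narrow escape in $\Sigma$. Put $B=K/M^7$. We claim that the escape rounds in any interval of $M^5sB$ rounds can be covered by $5M^3$ intervals of $M^5s$ rounds.

Choose escape rounds $m_1<\dots<m_k$ in the interval greedily, with gaps at least $M^5s$. The intervals $[m_i,m_i+M^5s)$ then cover all its escape rounds. We may assume $k\ge3$, which implies $s<\ell$.

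At most one gap exceeds $\ell/2$. Step 2 therefore supplies $k-2$ collapses of size $s$ in distinct rounds, and hence in distinct $s$-squares. The cones of successive escapes are nested, so all these collapses lie in the first cone, within $M^5sB$ rounds of its tip. This region has height and width at most $Ks$. The collapses thus lie in at most four $Ks$-squares, none of them crowded on $\mathcal G$. Hence $k-2\le4M^3$, which proves the claim.

Let $d$ be the least integer with $B^d\ge\ell$. Since $B\ge\varepsilon^{-1/9}$, we have $d\le9A+11$. Applying the claim for $s=B^{d-1},\dots,B,1$ shows that there are at most $M^5(5M^3)^d$ escape rounds.

If $e$ and $e'$ are narrow escapes in the same round, then $(e')^+\in\mathcal C(e)$. A round therefore contains at most $2M+3$ of them, and

$$\mathbb E\nu\le1+(2M+3)M^5(5M^3)^{9A+11}=\varepsilon^{-o(1)}.$$

With (10), this completes the induction. ∎

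### *Percolation*

For the application we need a version of Theorem 3 in a finite strip, with rare departures from (5).

Let $J$ be a set of $N\ge2$ consecutive integers containing 0. The *strip* consists of the sites within $3T$ of some $jT$ with $j\in J$. A *node* is a pair of integers $(i,j)$ with $j\in J$ and $i+j$ even. It is *reached* if there is an active point $(m,z)$ with

$$4iT<m\le4iT+T,\qquad|z-jT|\le T/2.$$

**Proposition.** *Fix a local rule satisfying (I)–(III). Let $X_m$ and $\omega_m$ be adapted to a filtration $(\mathcal F_m)$, with $\omega_{m+1}$ independent of $\mathcal F_m$. Suppose that (5) holds in the strip except at exceptional points. Suppose that the event that $(m,z)$ is exceptional is determined by $\omega_m|_{[z-r,z+r]}$ and has probability at most $\varepsilon^{2A+3}$. If $(0,0)$ is an edge, then each node $(i,j)$ with $2N\le i\le e^N$ is reached with probability at least $1-\varepsilon^{1/1000}$.*

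*Proof. Step 1: open nodes.* For each $U$-square, restart the exact rule (5) from the configuration at its first round, using the actual noise. Call the square *flawed* if one of the following occurs, the first three in the restarted process.

1. It contains a collapse of size $L$.
2. It contains a crowded $K\ell$-square with $\ell<L$.
3. It contains a point $(m,z)$ such that $(m+1,z),\dots,(m+1,z+L)$ are all active.
4. An exceptional point lies within $3MU$ sites of it, in the $2U$ rounds after its first.

Being flawed is a local event. Lemma 2 and (8) control the first two cases. For the third, sites $M$ apart have conditionally independent activity in the next round, and (II) applies. The conditional probability of a flaw is therefore at most

$$K^2\sqrt\varepsilon+MU^22^{-M^2/18}+U^2(1-\varepsilon^A)^{L/M}+14MU^2\varepsilon^{2A+3}\le5\varepsilon^{1/4}.$$

A node with $i\ge0$ is *open* if the rectangle

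$$W_{ij}=[4iT,4(i+1)T]\times[(j-2)T,(j+2)T]$$

meets no flawed square, and *closed* otherwise. In an open rectangle, the absence of case 4 makes the actual and restarted processes agree at every point relevant to cases 1–3. These cases are then absent from the actual process too.

Given a finite set $S$ of nodes with $i\ge0$, keep at least $|S|/12$ of them with the same values of $i\bmod2$ and $j\bmod6$. Their rectangles are at least $2T$ apart, and each meets at most $25M^4$ squares. If one square is chosen for each rectangle, at least half of the chosen squares form a scattered family. By (7) and a union bound,

$$P(\text{all nodes of }S\text{ are closed})\le\big(25M^4(5\varepsilon^{1/4})^{1/2}\big)^{|S|/12}\le\varepsilon^{|S|/120}.\tag{11}$$

*Step 2: steering.* We show that if $(i,j)$ is reached and open, then the nodes $(i+1,j\pm1)$ are reached. By symmetry, take the target $y=(j+1)T$.

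Start at an active point witnessing that $(i,j)$ is reached. Follow a rightward path until the site is at least $y+L$, then a leftward path until it is at most $y-L$, and continue alternately. Stop on leaving $W_{ij}$.

On any initial part of any leg, Lemma 1 gives $\Lambda\le40M^4L+9T/M^2\le T/10$. A single step covers at most $L$ rounds and $2ML$ sites, and $L+2ML\le T/10$. So the first leg stays between the sites $(j-1)T$ and $y+T/10$, and is completed in fewer than $2T$ rounds. Every later leg starts within $T/10$ of $y$ and stays within $T/5$ of it.

Each completed later leg advances at least one round, since case 3 is absent. The walk therefore leaves through the top of $W_{ij}$, at most $L$ rounds above it and within $T/5$ of $y$. Thus $(i+1,j+1)$ is reached.

*Step 3: contours.* By (I), the node $(0,0)$ is reached with probability at least $1-2\varepsilon$, allowing for exceptional points. Fix the target $(i,j)$, and declare all nodes in rows $i$ and above open. Let $\mathcal O$ be the set of nodes accessible from $(0,0)$ by steps $(i',j')\to(i'+1,j'\pm1)$ out of open nodes. By Step 2, it suffices to bound the probability that the target is not in $\mathcal O$.

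Draw columns horizontally and rows upward. Tile the band $\min J\le j'\le\max J$ by the diamonds of $\ell^1$ radius one centred at the nodes, cut off at the walls. Only finitely many sides separate $\mathcal O$ from its complement, because $\mathcal O$ is either finite or contains all sufficiently high rows. Orient these sides with $\mathcal O$ on their right. A side heading east has a closed node just below it, and each node lies just below at most two sides.

At interior vertices the numbers of incoming and outgoing sides agree. The sides therefore decompose into simple cycles and simple paths that meet the walls only at their two ends. A route from the source $(0,0)$ to a target outside $\mathcal O$ exits $\mathcal O$ once more than it enters. Hence one of these curves, $\Gamma$, has the source on its right and the target on its left. Let $k$ be its number of sides. There are three cases.

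- If $\Gamma$ is a cycle or has both ends on one wall, exactly $k/2$ sides head east. It encloses the source or the target, and so starts within $k$ rows and columns of one of them.
- If $\Gamma$ crosses from west to east, at least $k/2$ sides head east.
- If $\Gamma$ crosses from east to west, the source is above it and the target below. Then $k\ge i\ge2N$, and $(k-N+1)/2\ge k/4$ sides head east.

In both crossing cases $k\ge N-1$, and $\Gamma$ starts in a row of $[-k,i+k]$, where $i\le e^{k+1}$. There are thus at most $C_0^k$ possible curves of length $k$, for an absolute constant $C_0$. Each specifies at least $k/8$ closed nodes. By (11), the probability that the target is not reached is at most

$$2\varepsilon+\sum_{k\ge1}C_0^k\varepsilon^{k/960}\le\varepsilon^{1/1000}.\qquad∎$$

*Proof of Theorem 3.* Translate an initial edge to site 0. For large $m$, take $i=\lceil m/(4T)\rceil$ and $N=\lfloor i/2\rfloor$. Choose $j$ of the same parity as $i$ with $|jT-z|\le T$, and choose $J$ containing 0 and $j$. Apply the Proposition with no exceptional points. ∎

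## 5. Bursty Cooperation

We now treat successive delay periods as rounds, and position within a period as space. Until the proof of Theorem 2, constants depend only on the parameters of Section 2, and $n$ is large.

### *The group as a local system*

By (4), we can choose $0<v_\pm<w_\pm$ so that, with $v=v_-+v_+$,

$$\delta:=\theta(1-e^{-v})-h>0.$$

Let $D=n^2$. A configuration is a step function $g:\mathbb R\to[0,1]$, and site $z$ carries its restriction to $[z\delta,(z+1)\delta)$. Define

$$p_g(s)=\int_0^De^{-u}\rho(g(s-u))\,du,\tag{12}$$

and call $z$ active if $p_g(z\delta)\ge h$. Almost everywhere,

$$p_g'(s)=\rho(g(s))-e^{-D}\rho(g(s-D))-p_g(s).$$

Since $0\le p_g\le1-e^{-D}$, the function $p_g$ is 1-Lipschitz.

To form the next configuration $\hat g$, give each agent a fresh Poisson clock on the line, with an independent uniform mark at each ring. A ring at $s$ is a decision to cooperate if its mark is at most $\rho(g(s+v_+))$. Let $\hat g(s)$ be the fraction of agents who have a ring in $(s-D,s]$ and whose last such decision is to cooperate. This is a local system of range $r=O(n^2)$, and

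$$n\hat g(s)\sim\mathrm{Binomial}\big(n,\ p_g(s+v_+)\big).\tag{13}$$

**Lemma 3.** *There are constants $c_0>0$ and $A$ such that, for all large $n$ and every admissible $\rho$, this system satisfies (I)–(III) with $\varepsilon=e^{-c_0n}$.*

*Proof.* Suppose one of two neighbouring sites is active and the other is not. Then $p_g(s_0)=h$ at a point $s_0$ between them.

Let $\tilde p$ be (12) with $D=\infty$, so that $|\tilde p-p_g|\le e^{-D}$. Both $e^s\tilde p(s)$ and $e^s(1-\tilde p(s))$ are nondecreasing. Up to errors $O(e^{-D})$, it follows that

$$he^{-v_+}\le p_g\le1-(1-h)e^{-v_+}\quad\text{on }[s_0,s_0+v_+],$$

$$1-(1-h)e^{v_-}\le p_g\le he^{v_-}\quad\text{on }[s_0-v_-,s_0].$$

By (3) and (13), there is a constant $\eta>0$ such that $\mathbb E\hat g(s)\in[a_-+\eta,a_+-\eta]$ for all $s\in[s_0-v,s_0]$.

Cover this interval by a grid of mesh at most $\eta/16$. By Hoeffding's inequality, $|\hat g-\mathbb E\hat g|\le\eta/2$ at all grid points except with probability exponentially small in $n$. Within one grid interval, $\hat g$ changes only through rings in that interval or in its translate by $-D$. Their number is Poisson with mean at most $\eta n/8$, and exceeds $\eta n/4$ with exponentially small probability.

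Hence, with probability at least $1-e^{-c_0n}$, we have $\hat g\in[a_-,a_+]$ throughout $[s_0-v,s_0]$. On this event $p_{\hat g}(s_0)\ge h+\delta$, so both sites are active in the next round. This proves (I).

For (II), fix $s_1$ with $h_0+e^{-s_1}<h$, and let $s=z\delta$. An agent rings in $(s-s_1-1,s-s_1]$ with probability $1-e^{-1}>0.6$. So one of the two actions, the same for all agents, is that agent's last decision in this interval with probability at least $0.3$. With probability at least

$$\kappa=(0.3\,e^{-s_1})^n,$$

all agents end the interval with this action and none rings in $(s-s_1,s]$. Then $\hat g$ is identically 0 or identically 1 on $[s-s_1,s]$, and $p_{\hat g}(s)\le h_0+e^{-s_1}<h$.

Choosing $A\ge3$ with $\kappa\ge\varepsilon^A$ gives both (II) and (III). ∎

### *The lifetime of cooperation*

*Proof of Theorem 1.* Take $\varepsilon$ and $A$ from Lemma 3 and $T$ from Section 4. Choose $C$ large enough that $\gamma\le T^{-3}$. Then $\tau\ge T^6$, and $T\ge\varepsilon^{-A-1}$ exceeds any fixed power of $n$.

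Since the history ends in a burst, $p_f(0)>h$. Let $t_0$ be the first positive multiple of $\delta$ with $p_f(t_0)<h$, and put $t_1=t_0-\delta$. The argument for (II) applies to the actual group on disjoint time intervals, conditionally on the past. Thus $t_0$ is finite almost surely, and

$$P(t_0>\tau)\le(1-\kappa)^{\lfloor\tau/(s_1+2)\rfloor}\le1/T.$$

On the cells $[z\delta,(z+1)\delta)$ contained in $|s|\le\tau/4$, set

$$g_m(s)=f\big(t_1+m(\tau+v_+)+s\big),$$

and take the actual rings and marks as the noise. On all other cells, set $g_m=0$ and supply independent noise. Let $\mathcal F_m$ contain the group's past up to the stopping time $t_1+m(\tau+v_+)+\tau/4$, together with the supplied noise up to round $m$. The time windows are disjoint, so the next round's noise is independent of $\mathcal F_m$.

An agent who rings at position $s$ of round $m+1$ observes position $s+v_+$ of round $m$. Call $(m,z)$ exceptional if some agent has no ring in $((z+1)\delta-D,z\delta]$ in round $m$. This has probability at most $ne^{\delta-D}\le\varepsilon^{2A+3}$. At all other points with $m\ge1$ and $|z\delta|\le\tau/5$, the actual group follows the local rule.

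By the choice of $t_1$, the point $(0,0)$ is an edge. The Proposition therefore applies with $N=\lfloor\tau/(10T)\rfloor$ and $J=\{0,\dots,N-1\}$.

Given $t$ as in (a), let $I=\lfloor t/(16T\tau)\rfloor$, so that $4N\le I\le e^N$. There are at least $IN/6$ nodes in rows $2N,\dots,I$. By Markov's inequality, at least half of them are reached, except with probability $2\varepsilon^{1/1000}$. This gives at least $t/(10^4T^2)$ times at which $p_f\ge h$.

These times are at least $D$ apart, and they lie in $[D,t-\tau]$ when $t_0\le\tau$. By (12), each contributes at least $h$ to the integral of $\rho(f)$. Hence

$$\int_0^{t-\tau}\rho(f(s))\,ds\ge\frac{ht}{10^4T^2}.$$

The process

$$\mathcal M_t=f(t)-f(0)-\int_0^t\big[\rho(f(s-\tau))-f(s)\big]ds$$

is a martingale of variance at most $t/n$. So $|\mathcal M_t|\le t/T^3$ except with probability $T^6/t\le1/T$. When all these events occur,

$$\int_0^tf\ge\frac{ht}{10^4T^2}-1-\frac t{T^3}\ge\gamma t.$$

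The total failure probability is at most $2\varepsilon^{1/1000}+2/T$, which proves (a). Taking $t=e^{\gamma\tau}$ gives $\zeta\ge\gamma e^{\gamma\tau}\ge e^{\gamma\tau/2}$ with the same probability.

For the upper bound we need only $\tau\ge1$. From any history, consider the following sequence of events.

1. The group becomes unanimous in one unit of time.
2. No clock rings for a time $\tau$.
3. In the next unit of time every agent rings and ends by defecting.
4. No clock rings for a further time $\tau$.

During the third stage the response is $\rho(0)$ or $\rho(1)$. The sequence therefore has probability at least

$$\beta=\big(0.18(1-h_0)\big)^ne^{-2n\tau},\tag{14}$$

and it leaves an identically zero history. If $\rho(0)=0$, that history is absorbing, so $\mathbb E\zeta\le(2\tau+2)/\beta$. For $\tau\ge\gamma^{-2}$, Markov's inequality gives $P(\zeta>e^{3n\tau})\le e^{-n}$. Taking $C$ large completes (b). ∎

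### *Timely and delayed information*

*Proof of Theorem 2.* (a) For small $\sigma$, both $\rho_\sigma$ and $1-\rho_\sigma$ are at least $\Phi(-1/\sigma)\ge e^{-1/\sigma^2}$. Prescribe actions for the agents that give a level in $[a_-,a_+]$. From any history, they all adopt these actions in one unit of time, and then keep them for a time $w$, with probability at least

$$(0.6\,e^{-1/\sigma^2-w})^n\ge e^{-2n/\sigma^2}.$$

Take $c_2=3n/\gamma$ and $t_*=e^{\gamma\tau}$. For small $\sigma$ we have $\tau\ge\gamma^{-2}$. The wait for a burst is dominated by $1+w$ times a geometric variable, and this dominating time has mean at most $t_*$.

Divide time into cycles, each consisting of a wait for a burst followed by a time $t_*$. By Theorem 1, each cycle adds at least $\gamma t_*$ to $\int f$ with conditional probability at least $1/2$. Comparison with independent sequences and the strong law give a lower limit of at least $(\gamma t_*/2)/(2t_*)=\gamma/4$.

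(b) Time alternates between waits for an identically zero history and quiet periods during which $f=0$. By (14), the waits are dominated by independent variables of mean $(2\tau+2)/\beta$. The quiet periods are independent and exponential, with rate $n\rho_\sigma(0)\le ne^{-E_{crit}^2/(2\sigma^2)}$. By the strong law, the upper limit is at most

$$n(2\tau+2)\,\beta^{-1}e^{-E_{crit}^2/(2\sigma^2)}.$$

If $c_1\le E_{crit}^2/(8n)$ and $\tau\le c_1/\sigma^2$, this is at most $e^{-c_1/\sigma^2}$ for small $\sigma$.

(c) Without delay, $nf$ is a birth and death chain. Its stationary law satisfies

$$\frac{\pi(k+1)}{\pi(k)}=\frac{(n-k)\,\rho_\sigma(k/n)}{(k+1)\big(1-\rho_\sigma((k+1)/n)\big)}.$$

Let $G(x)=4x(1-x)-E_{crit}$, with positive and negative parts $G_\pm$ and smaller root $a$. The Gaussian tail gives

$$\lim_{\sigma\to0}2\sigma^2\log\frac{\pi(k)}{\pi(0)}=-\sum_{j=0}^{k-1}G_-(j/n)^2+\sum_{j=1}^kG_+(j/n)^2.\tag{15}$$

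For $0<k/n\le a$, this is at most $-E_{crit}^2$. For $k/n>a$, the first sum is at least $n\int_0^aG^2$ and the second is at most $1+n\int_a^{1-a}G^2$. With $d=\sqrt{1-E_{crit}}$,

$$\int_0^aG^2-\int_a^{1-a}G^2=\frac12\Big(\frac15-\frac23d^2+d^4-\frac85d^5\Big).$$

The first integral decreases with $d$ and the second increases. At $d^2=3/10$ the difference is $\frac9{200}\big(1-\frac85\sqrt{3/10}\big)>0$. So for $E_{crit}\ge7/10$ and large $n$, the limit (15) is negative for every $k\ge1$. The ergodic theorem gives (c), after decreasing $c_1$ if necessary. ∎

## 6. Conclusion

An unstable cooperative equilibrium need not mean the end of cooperation. In large opportunistic groups with threshold below 8/9, a long enough delay allows many bursts to be in transit at once, and the group can recover from the loss of some of them. The lifetime of cooperation is then exponential in the delay. For thresholds in $[7/10,8/9)$ and small uncertainty, sufficiently stale information yields more long-run cooperation than timely information.

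Two questions remain. We have not shown that 8/9 is the true boundary, and the bursty example of [1], with $E_{crit}=10/11$, lies just beyond it. Nor do we know whether the level of cooperation stays bounded away from zero as the group grows.
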